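\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\SetR{\mathbb{R}}
\def\D{{\cal D}}
\def\N{{\cal N}}
\def\dist{\text{dist}}
\def\eps{\varepsilon}

\begin{document}
\title{\bf\Large\hrule height5pt \vskip 6mm
The Optimal Universal Threshold for Persistent Local Distance-Based Outliers in Doubling Spaces
\vskip 6mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{Local Distance-based Outlier Factor} (LDOF) divides the mean distance from an object to its $k$ nearest neighbours by the mean distance among those neighbours. Its inventors wished for a threshold, such as $LDOF>1$, that can be used on any dataset. For a single $k$, every threshold can flag almost all objects. We prove that the threshold $1$ does work if it has to be exceeded for all $k$ in a window $[k_0,K]$. Take any $N$ objects of spread $\Delta$ in a metric space of doubling dimension $q$, with the metric or its square as distance. Then at most
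$5N\big(k_0(2+\log_2\Delta)/K\big)^{\gamma}$
objects are flagged, where $\gamma>0$ depends only on $q$. No sampling model is assumed. The best threshold in dimension $q$ is $1-\Theta(1/q)$, and $1$ is the smallest constant that works in all dimensions, even for Euclidean data. The condition $K\gg k_0\log\Delta$ is necessary. The rate cannot be better than polynomial, and its exponent must be exponentially small in $q$. As an application we obtain a detector without parameters whose false-detection rate tends to zero for every distribution on $\SetR^d$, and which finds Lebesgue-almost every outlier outside the support.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\section{Introduction}\label{sec:intro}

An outlier detector gives each object a score, and its user has to decide how large a score is suspicious. Scores built on raw nearest neighbour distances~\cite{Knorr,Ramaswamy} carry a unit of length, so this decision must be taken anew for each dataset. Local scores such as LOF~\cite{Breunig} are ratios of distances. They raise the hope that one numerical threshold has the same meaning on all data.

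Zhang, Hutter and Jin~\cite{ZHJ} introduced the Local Distance-based Outlier Factor (LDOF) for scattered data, which consist of many small and loose clusters. They named a universal threshold, for instance $LDOF>1$, as the ideal, but judged it to be out of reach and ranked the objects instead. Their theory concerns squared Euclidean distance and a sampling density that is continuous at the object. In that case LDOF tends to $\frac12$, and any larger threshold is exceeded with probability exponentially small in $k$. Such data are locally uniform, so the scattered case itself is not covered.

Other analyses of outlier scores also assume some regularity. LOF is close to $1$ deep inside a cluster of nearly constant density~\cite{Breunig}. Tang and He~\cite{TangHe} treat a density-based score under continuous densities. Gu, Akoglu and Rinaldo~\cite{Gu} give guarantees for nearest neighbour scores under separation and regularity conditions, and Anderberg et al.~\cite{DAO} work in an asymptotic model of local intrinsic dimension. Rank calibration~\cite{Zhao,Vovk} controls false alarms for any score, but it does so by prescribing the fraction to be flagged. We know of no earlier bound on the number of objects that a fixed LDOF threshold flags in an arbitrary dataset.

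In this paper we prove such a bound. We call an object a \textit{persistent} outlier if its LDOF exceeds the threshold for every $k$ in a window. The use of several neighbourhood sizes is not new. Breunig et al.~\cite{Breunig} take the maximum of LOF over a range, and LOCI~\cite{LOCI} flags an object that deviates at any one scale. We take the minimum instead. We show that persistent outliers at threshold $1$ are rare in every dataset of bounded doubling dimension, provided the window is wide compared with the logarithm of the spread. We also determine the best threshold in each dimension, up to a constant factor in its distance from $1$, and show that the condition on the window cannot be weakened.

The main step is a variational argument which shows that the set of persistent outliers has holes at all scales in the window. That holes at all scales force a power saving is a familiar idea from the theory of porous sets~\cite{KR}. The penalty with which we localise a minimum is that of Ekeland's principle~\cite{Ekeland}.

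Section~\ref{sec:problem} explains the difficulty and Section~\ref{sec:definition} gives the definitions. Section~\ref{sec:property} proves the main theorem. Section~\ref{sec:algorithm} derives a detection algorithm and proves its consistency. Section~\ref{sec:examples} constructs the datasets that show sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Outliers are meant to be exceptional. The least one can ask of a universal threshold is therefore that it flags only a small fraction of any dataset. With one neighbourhood size this fails on the real line. Take the objects $b,b^2,\ldots,b^N$ with $b\geq3$. For $i>k$, the $k$ nearest neighbours of $b^i$ lie in $[0,b^{i-1}]$, so its LDOF is at least $b-1$. All but $k$ objects look like gross outliers.

The value $1$ is nevertheless special. Write $\N_k(x)$ for the neighbours of $x$, $\bar d_k(x)$ for their mean distance from $x$, and $\bar D_k(x)$ for their mean distance from one another. A neighbour $y$ of $x$ could use $x$ and the other members of $\N_k(x)$ as its own $k$ neighbours. Averaging over $y$ gives
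\[
 \frac1k\sum_{y\in\N_k(x)}\bar d_k(y)\;\leq\;\frac{\bar d_k(x)+(k-1)\bar D_k(x)}{k}.
\]
Hence an object that minimises $\bar d_k$ has $\bar d_k\leq\bar D_k$. This clears one object for each $k$. Our task is to show that nearly every object is cleared at some $k$, however irregular the data.

\section{Formal Definition of Persistent Outliers}\label{sec:definition}

A dataset $\D$ consists of $N$ objects placed in a metric space with metric $\rho$. Several objects may share a position. We fix $1\leq p\leq2$ and put $\dist:=\rho^p$. Thus $p=1$ covers all metrics, and $p=2$ covers the squared Euclidean distance analysed in~\cite{ZHJ}. Each object $x$ orders the others by distance, with ties broken arbitrarily once and for all. The first $k$ of them form $\N_k(x)$.

\begin{definition}[LDOF~\cite{ZHJ}]
For $2\leq k<N$ let
\[
 \bar d_k(x):=\frac1k\sum_{y\in\N_k(x)}\dist(x,y),\qquad
 \bar D_k(x):=\frac1{k(k-1)}\sum_{y,y'\in\N_k(x)}\dist(y,y'),
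\]
and $LDOF_k(x):=\bar d_k(x)/\bar D_k(x)$. We read $LDOF_k(x)>c$ as $\bar d_k(x)>c\bar D_k(x)$, which also makes sense if $\bar D_k(x)=0$.
\end{definition}

\begin{definition}[Persistent outliers]
For $c>0$ and $2\leq k_0\leq K<N$, the set of persistent outliers is
\[
 F_c(k_0,K):=\{x\in\D:\ LDOF_k(x)>c\ \text{ for all }k_0\leq k\leq K\}.
\]
\end{definition}

\begin{definition}[Dimension and spread]
The space has doubling dimension at most $q$ if every closed ball is covered by $2^q$ closed balls of half the radius. The spread $\Delta$ of $\D$ is the largest value of $\rho$ between objects divided by the smallest positive one, with $\Delta:=1$ if all objects coincide.
\end{definition}

Every norm on $\SetR^d$ has doubling dimension at most $3d$. We write $B(x,r)$ for the set of objects $y$ with $\rho(x,y)\leq r$. Repeated halving gives the standard packing bound: for $R\geq1$,
\begin{equation}\label{eq:packing}
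 \text{a ball of radius $Rr$ has at most $(4R)^q$ points pairwise more than $r$ apart.}
\end{equation}

\begin{definition}[Valid threshold]
The window ratio is $\omega:=k_0(2+\log_2\Delta)/K$. A threshold $c$ is valid for a class of spaces if $|F_c(k_0,K)|/N\to0$ as $\omega\to0$, uniformly over all datasets in these spaces and all windows.
\end{definition}

\section{Properties of Persistent Outliers}\label{sec:property}

\paradot{A universal threshold}
The following theorem is our main result.

\begin{theorem}[Persistent outliers are rare]\label{th:main}
There are absolute constants $c_0,C_0>0$ with the following property. For every $q\geq1$ there is $\gamma\geq(2q)^{-C_0q}$ such that every dataset in a space of doubling dimension at most $q$ satisfies
\[
 |F_c(k_0,K)|\;\leq\;5N\Big(\frac{k_0(2+\log_2\Delta)}{K}\Big)^{\gamma}
\]
for all $c\geq1-c_0/q$, all $1\leq p\leq2$ and all $2\leq k_0\leq K<N$.
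\end{theorem}

In particular the threshold $1$ is valid in every dimension. If the objects are exchangeable and ties are broken at random, a given object is flagged with probability ${\rm E}|F_1|/N\leq5\,{\rm E}[\omega^\gamma]$. This false-detection bound needs neither a density nor independence.

For the proof we fix the following constants, with no attempt to optimise them:
\begin{gather*}
 \kappa:=\frac1{4q},\qquad \eta:=10^{-3},\qquad \delta:=13^{-100}\kappa,\qquad \eps:=\frac{\delta}{1000},\\
 R:=(32/\eps)^2,\qquad \Gamma:=(8R)^q,\qquad n_0:=1000\cdot16^qk_0 .
\end{gather*}
We take $c_0:=13^{-100}/4$, so that $\delta=c_0/q$. It is enough to bound the size of $F:=F_{1-\delta}(k_0,K)$. In the rest of this section, distances refer to $\rho$.

\paradot{A lifted distance}
Let $T_m(x)$ consist of $x$ and its $m-1$ nearest neighbours. Put $w:=1+\rho^p$, and let $a_m(x)$ be the mean of $w(x,\cdot)$ over $T_m(x)$. This is the least mean of $w(x,\cdot)$ over any $m$ objects. The added constant will stop our minimisation from sliding to arbitrarily small scales. Since $ps^{p-1}\leq1+s^p$ for $s\geq0$, we have
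\begin{equation}\label{eq:lip}
 \rho\leq w,\qquad w(z,y)\leq\exp(\rho(z,z'))\,w(z',y).
\end{equation}
Let $x\in F$ and $m=k+1$ with $k_0\leq k\leq K$. The sum of $\rho^p$ over $T_m(x)\times T_m(x)$ is $2k\bar d_k+k(k-1)\bar D_k\leq mk\bar d_k/(1-\delta)$. As $a_m=1+k\bar d_k/m$, it follows that
\begin{equation}\label{eq:flag}
 \frac1{m^2}\sum_{y,y'\in T_m(x)}w(y,y')\;\leq\;(1+2\delta)\,a_m(x).
\end{equation}

\paradot{Holes among the outliers}
The next lemma is the heart of the proof.

\begin{lemma}[Holes]\label{le:holes}
Let $x\in F$, $r>0$ and $n:=|B(x,r)|$. Suppose that
\[
 n\geq n_0\qquad\text{and}\qquad |B(x,Rr)|\leq\min\{4\Gamma n,\,K/4\}.
\]
Then more than $\eps16^{-q}n$ objects of $B(x,Rr)$ are farther than $\eps r$ from $F$.
\end{lemma}

The idea is to find a cluster that is as tight as possible for its size, and then to enlarge it slightly. The newcomers must lie farther out. To first order they raise the mean inner distance twice as much as the mean distance seen from a typical old member, because a newcomer can stand at either end of a pair. This pushes LDOF below $1$. The difficulty is that different members have different neighbourhoods.

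\paradot{Proof}
LDOF is invariant under scaling, so we assume $r=1$. Let $H$ be the set of objects of $B(x,R)$ farther than $\eps$ from $F$. Suppose for a contradiction that $|H|\leq\eps16^{-q}n$.

\medskip\noindent\textit{Step 1: the tightest cluster.}
Let $(z_0,m)$ minimise
\[
 a_m(z)\;m^{-\kappa}\exp\big(\rho(x,z)R^{-3/4}\big)
\]
over $z\in F$ and integers $1\leq m\leq\min\{N,16\Gamma n\}$. Put $h:=a_m(z_0)\geq1$. Comparison with the pair $(x,n)$, for which $a_n(x)\leq2$, gives
\[
 h\exp\big(\rho(x,z_0)R^{-3/4}\big)\;\leq\;2(m/n)^\kappa\;\leq\;2(16\Gamma)^\kappa\;\leq\;8R^{1/4}.
\]
Hence $m\geq16^{-q}n$, and
\begin{equation}\label{eq:sizes}
\begin{gathered}
 m\geq1000k_0,\qquad |H|\leq\eps m,\qquad \rho(x,z_0)\leq R/2,\\
 4R^{-3/4}\leq\eps/h,\qquad h\leq R/1000 .
\end{gathered}
\end{equation}
At least half of $T_m(z_0)$ lies within $2h$ of $z_0$, and so in $B(x,R)$. Therefore $2m\leq\min\{16\Gamma n,K\}$. All sizes up to $2m$ thus took part in the minimisation, and~(\ref{eq:flag}) applies to all sizes from $m$ to $2m$.

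\medskip\noindent\textit{Step 2: consequences of minimality.}
For an object $z$ and sets of objects $P,Q$ define
\[
 \Phi(z,Q):=\frac1m\sum_{y\in Q}\Big(\frac{w(z,y)}h-1\Big),\qquad
 \Phi(P,Q):=\frac1m\sum_{z\in P}\Phi(z,Q).
\]
The second expression is symmetric in $P$ and $Q$. We collect small errors in
\[
 e(z):=8\eps+\eps\rho(z,z_0)/h+3\cdot{\bf1}_H(z),\qquad e(P):=\frac1m\sum_{z\in P}e(z).
\]
We claim that for every object $z$ and every set $Q$ with $u:=|Q|/m\leq2$,
\begin{equation}\label{eq:lower}
 \Phi(z,Q)\;\geq\;\kappa u\ln u-e(z)\;\geq\;\kappa(u-1)-e(z).
\end{equation}
This is clear for empty $Q$, with $0\ln0=0$. If $z$ is within $\eps$ of some $z'\in F$, then minimality and~(\ref{eq:lip}) show that the mean of $w(z,\cdot)$ over $Q$ is at least
\[
 hu^\kappa\exp\big(-\eps-\rho(z',z_0)R^{-3/4}\big)\;\geq\;hu^\kappa\big(1-2\eps-\rho(z,z_0)R^{-3/4}\big).
\]
Now~(\ref{eq:lower}) follows from $u^\kappa\geq1+\kappa\ln u$, $u^{1+\kappa}\leq4$ and~(\ref{eq:sizes}). Any other $z$ lies in $H$ or outside $B(x,R)$. In both cases $e(z)\geq3$, and~(\ref{eq:lower}) follows from $\Phi(z,Q)\geq-2$.

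For $y\in F$ and $T=T_{um}(y)$, where $um$ is an integer and $1\leq u\leq2$, inequality~(\ref{eq:flag}) becomes
\begin{equation}\label{eq:upper}
 \Phi(T,T)\;\leq\;(1+2\delta)\,u\,\Phi(y,T)+2\delta u^2 .
\end{equation}
Since $\rho\leq w$, we also have, for every object $y$ and every set $S$ of $m$ objects,
\begin{equation}\label{eq:near}
 \Phi(y,S)\leq1\quad\Longrightarrow\quad\frac1m\sum_{z\in S}\rho(y,z)\leq2h .
\end{equation}

Let $m':=\lceil(1+\eta)m\rceil$ and $\tau:=m'/m\in[1+\eta,1+2\eta]$. Define the \textit{gap}
\[
 g(y):=\Phi(y,T_{m'}(y))=\min_{|Q|=m'}\Phi(y,Q).
\]
Call an object or a set \textit{central} if its mean distance from $z_0$ is at most $400h$. A central $y\in F$ has $e(y)\leq\delta$, and a central set $S$ of $m$ objects has $e(S)\leq\delta$. By~(\ref{eq:lower}),
\begin{equation}\label{eq:gap}
 g(y)\;\geq\;\kappa\eta-\delta\;\geq\;\kappa\eta/2\qquad\text{for every central }y\in F.
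\end{equation}
For such $y$ and $T=T_{m'}(y)$ we have $\frac1m\sum_{z\in T}\rho(y,z)\leq h(\tau+g(y))$. The triangle inequality then gives
\begin{equation}\label{eq:eT}
 e(T)\;\leq\;\eps\,(821+g(y))\;\leq\;\delta\,(1+g(y)).
\end{equation}

\medskip\noindent\textit{Step 3: shrinking the gap.}
We prove the following claim.
\begin{quote}\it
Let $y\in F$ be central and $T:=T_{m'}(y)$. Let $S$ be a central set of $m$ objects with $|S\setminus T|\leq\eta m$ and $\Phi(S,S)\leq\sigma$, where $\delta\leq\sigma\leq\kappa\eta^2$. Then some $y'\in F$ has $\Phi(y',S)\leq11\sigma$ and $g(y')\leq0.9\,g(y)$.
\end{quote}
Write $g:=g(y)$. By~(\ref{eq:gap}), $\delta\leq\sigma\leq\kappa\eta^2\leq2\eta g$. Put $A:=S\cap T$, $P:=S\setminus T$ and $O:=T\setminus S$. Then $\eta m\leq|O|\leq3\eta m$. From~(\ref{eq:upper}),
\[
 \Phi(T,T)\leq(1+3\eta)g+3\delta .
\]
Summing~(\ref{eq:lower}) over $z\in O$, and using~(\ref{eq:eT}) and $\ln(1/\eta)\leq7$, we get
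\[
 \Phi(O,O)\geq-63\kappa\eta^2-\delta(1+g).
\]
Summing~(\ref{eq:lower}) over $z\in P$ gives $\Phi(P,S)\geq-\delta$ and $\Phi(P,A)\geq-\kappa\eta^2-\delta$. Hence
\[
 \Phi(A,A)=\Phi(S,S)-\Phi(P,S)-\Phi(P,A)\leq\sigma+\kappa\eta^2+2\delta .
\]
As $T$ is the disjoint union of $A$ and $O$, these three bounds combine to
\begin{align*}
 2\Phi(A,T)&=\Phi(T,T)+\Phi(A,A)-\Phi(O,O)\\
 &\leq(1+4\eta)g+71\kappa\eta^2\;\leq\;(1+146\eta)g .
\end{align*}
By~(\ref{eq:lower}), the functions $f_1(z):=\Phi(z,T)+e(z)$ and $f_2(z):=\Phi(z,S)+e(z)$ are non-negative. They satisfy $\sum_Af_1\leq0.6gm$ and $\sum_Sf_2\leq2\sigma m$. By Markov's inequality, at most $0.75m$ objects of $A$ have $f_1>0.8g$, and at most $0.2m$ have $f_2>10\sigma$. Since $|A|\geq0.999m$ and $|H|\leq\eps m$, there is $z\in A\setminus H$ with
\[
 \Phi(z,T)\leq0.8g\qquad\text{and}\qquad\Phi(z,S)\leq10\sigma .
\]
By~(\ref{eq:near}), $\rho(z,z_0)\leq402h$, so $z\in B(x,R)$. As $z\notin H$, some $y'\in F$ lies within $\eps$ of $z$. By~(\ref{eq:lip}),
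\begin{align*}
 \Phi(y',S)&\leq(1+2\eps)(1+10\sigma)-1\leq11\sigma,\\
 g(y')\leq\Phi(y',T)&\leq(1+2\eps)(\tau+0.8g)-\tau\leq0.9g .
\end{align*}
This proves the claim.

\medskip\noindent\textit{Step 4: a large gap is removed with the cluster fixed.}
Let $S_0:=T_m(z_0)$ and $\sigma_0:=2\delta$. We have $\Phi(z_0,S_0)=0$. So $S_0$ has mean distance at most $h$ from $z_0$, and $\Phi(S_0,S_0)\leq\sigma_0$ by~(\ref{eq:upper}). Among all $y\in F$ with $\Phi(y,S_0)\leq11\sigma_0$, which include $z_0$, let $y_1$ have the least gap. By~(\ref{eq:near}), $\rho(y_1,z_0)\leq3h$. We show that $g(y_1)<4\kappa$.

Suppose not. Let $T:=T_{m'}(y_1)$ and $v:=|S_0\setminus T|/m$. Every $z\notin T$ is at least as far from $y_1$ as all members of $T$, so $w(y_1,z)/h-1\geq g(y_1)/\tau\geq3\kappa$. With~(\ref{eq:lower}) this gives
\[
 22\delta\;\geq\;\Phi(y_1,S_0\cap T)+\Phi(y_1,S_0\setminus T)\;\geq\;-\kappa v-\delta+3\kappa v .
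\]
Hence $v\leq12\delta/\kappa\leq\eta$. Step 3 now applies to $y_1$ and $S_0$, and contradicts the choice of $y_1$.

\medskip\noindent\textit{Step 5: the remaining gap is removed in boundedly many moves.}
Put $\sigma_i:=13^i\sigma_0$, so that $\sigma_i\leq\kappa\eta^2$ for $i\leq90$. Suppose that for some $1\leq i\leq90$ we have a set $S_{i-1}$ of $m$ objects and $y_i\in F$ with
\[
 \Phi(y_i,S_{i-1})\leq11\sigma_{i-1},\qquad \rho(y_i,z_0)\leq(4i-1)h,\qquad g(y_i)<0.9^{\,i-1}\cdot4\kappa .
\]
Step 4 provides this for $i=1$. Let $S_i:=T_m(y_i)$, which is contained in $T_{m'}(y_i)$. Then $\Phi(y_i,S_i)\leq\Phi(y_i,S_{i-1})\leq11\sigma_{i-1}$, so $\Phi(S_i,S_i)\leq\sigma_i$ by~(\ref{eq:upper}). By~(\ref{eq:near}), $S_i$ has mean distance at most $(4i+1)h$ from $z_0$, and is central. Step 3 and~(\ref{eq:near}) give $y_{i+1}$ with the three properties for $i+1$.

Finally $y_{91}\in F$ is central and has $g(y_{91})<0.9^{90}\cdot4\kappa<\kappa\eta/2$. This contradicts~(\ref{eq:gap}). \qed

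\paradot{Counting across scales}
Lemma~\ref{le:holes} needs a ball whose population does not grow too fast. Enough balls have this property.

\begin{lemma}[Decay]\label{le:decay}
Let $E\subseteq F$ and $r>0$. Suppose that $|B(x,r)|\geq n_0$ and $|B(x,Rr)|\leq K/4$ for all $x\in E$. Let $V_E(s)$ be the number of objects within distance $s$ of $E$. Then
\[
 V_E(\eps r)\leq(1-\beta)\,V_E(Rr),\qquad\text{where}\quad\beta:=\frac{\eps16^{-q}}{4\Gamma}.
\]
\end{lemma}

\paradot{Proof}
Write $V:=V_E(Rr)$. We may assume $V_E(\eps r)>V/2$. Let $Z$ be a maximal subset of $E$ with pairwise distances above $r/2$. The balls $B(x,r)$, $x\in Z$, cover all objects within $\eps r$ of $E$, so $\sum_Z|B(x,r)|>V/2$. By~(\ref{eq:packing}), no object lies in more than $\Gamma$ of the balls $B(x,Rr)$, so $\sum_Z|B(x,Rr)|\leq\Gamma V$.

Hence the $x\in Z$ with $|B(x,Rr)|>4\Gamma|B(x,r)|$ contribute at most $V/4$ to the first sum. The others contribute at least $V/4$, and Lemma~\ref{le:holes} applies to them. It yields objects within $Rr$ of $E$ but not within $\eps r$, each counted at most $\Gamma$ times. There are thus at least $\eps16^{-q}V/(4\Gamma)$ such objects. \qed

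\medskip
Different parts of a dataset may live at different scales. Assume $K\geq4k_0$. For $x\in F$ we have $\bar d_{k_0}(x)>0$, so at most $k_0$ objects occupy the position of $x$. We can therefore define the \textit{level} $t(x)$ as the largest integer $t$ with $|B(x,2^t)|\leq K/4$. Put
\[
 G:=(R/\eps)^q\qquad\text{and}\qquad\gamma:=\frac{\beta}{2\ln G}.
\]
Since $1/\eps=O(q)$ and $R=O(q^2)$, we have $\gamma\geq(2q)^{-C_0q}$ for an absolute constant $C_0$.

\begin{lemma}[Few levels]\label{le:levels}
Let $K\geq4k_0$. If the objects of $Y\subseteq F$ have at most $L$ different levels, then $|Y|\leq5N(k_0L/K)^\gamma$.
\end{lemma}

\paradot{Proof}
Fix an integer $j\geq0$ and put $s_{t,i}:=2^{t-1}(\eps/R)^i$. Split the objects $x\in Y$ of level $t$ into the set $E_t$ of those with $|B(x,s_{t,j})|\geq n_0$ and the set $E'_t$ of the others.

Lemma~\ref{le:decay} applies to $E_t$ with $Rr=s_{t,i}$ for $i=0,\ldots,j-1$. Thus
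\[
 |E_t|\leq(1-\beta)^j\,V_{E_t}(2^{t-1}).
\]
Suppose an object is within $2^{t-1}$ of $x\in E_t$ and within $2^{t'-1}$ of $x'\in E_{t'}$, where $t'\leq t-3$. Then $B(x',2^{t'+1})\subseteq B(x,2^t)$. This is impossible, because the first ball has more than $K/4$ objects and the second does not. So each object is counted for at most three levels, and $\sum_t|E_t|\leq3(1-\beta)^jN$.

Next let $Z$ be a maximal subset of $E'_t$ with pairwise distances above $s_{t,j}$. Then $|E'_t|\leq n_0|Z|$. Each ball $B(x,2^{t+1})$, $x\in Z$, has more than $K/4$ objects, and by~(\ref{eq:packing}) no object lies in more than $16^qG^j$ of them. Hence $|Z|\leq4\cdot16^qG^jN/K$. Altogether
\[
 |Y|/N\;\leq\;3\exp(-\beta j)+G^j\theta,\qquad\text{where}\quad\theta:=4000\cdot256^q\,k_0L/K .
\]
If $\theta<1$, the choice $j=\lfloor\ln(1/\theta)/(2\ln G)\rfloor$ gives $|Y|/N\leq3\exp(\beta)\theta^\gamma+\theta^{1/2}\leq4.1\,\theta^\gamma$. If $\theta\geq1$, this bound is trivial. It remains to note that $(4000\cdot256^q)^\gamma\leq1.1$. \qed

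\paradot{Proof of Theorem~\ref{th:main}}
If $K<4k_0$, the claimed bound exceeds $N$. Otherwise let $x\in F$. The number $2^{t(x)+1}$ is at least the smallest positive distance in $\D$, and $2^{t(x)}$ is less than the largest. So there are at most $2+\log_2\Delta$ levels, and we apply Lemma~\ref{le:levels} to $Y=F$. \qed

\section{Detection Algorithm and Its Consistency}\label{sec:algorithm}

\paradot{How to choose the window}
A wide window removes false detections. However, if $K$ is comparable to $N$, then LDOF is no longer local and true outliers can be lost. We let the data balance the two effects.

\paradot{Algorithm 1 (Persistent LDOF)}
The input is a dataset of $N\geq3$ objects.
\begin{enumerate}
\item Put $k_0:=\lceil\sqrt N\,\rceil$.
\item For each object $x$ find the least $k\geq k_0$ with $\bar d_k(x)\leq\bar D_k(x)$, and call it $k^*(x)$. If there is none, put $k^*(x):=N$.
\item Choose $\hat K\in[k_0,N-1]$ to minimise $K+|\{x:k^*(x)>K\}|$.
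\item Output $F_1(k_0,\hat K)=\{x:k^*(x)>\hat K\}$.
\end{enumerate}

\begin{theorem}[Consistency]\label{th:cons}
Let $\mu$ be any Borel probability distribution on Euclidean $\SetR^d$, and let $1\leq p\leq2$. Fix points $o_1,\ldots,o_j$ outside the support of $\mu$, each with a unique nearest point in the support. Let $\D$ consist of these points and the first $N-j$ terms of an i.i.d.\ sequence from $\mu$. Then almost surely the output of Algorithm 1 has size $o(N)$, and it contains $o_1,\ldots,o_j$ for all large $N$.
\end{theorem}

The distribution may be singular, atomic or heavy-tailed, and there is no condition on the spread. Lebesgue-almost every point has a unique nearest point in the support, because the distance to a closed set is differentiable almost everywhere.

\paradot{Proof}
Fix a rational $\alpha\in(0,\frac12)$ and let $K:=\lfloor\alpha N\rfloor$. For $a\in(0,1)$ put
\[
 W:=\big\{x:\ \|x\|\leq1/a,\ \ \mu\{y:\|y-x\|\leq a\}<\alpha/8\big\}.
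\]
As $a\downarrow0$, these sets increase and eventually contain each point that is not an atom. So we can choose $a$ and a finite set $Z$ of atoms, all of norm at most $1/a$, with $\mu(W\cup Z)>1-\alpha$.

Almost surely the following statements hold for large $N$. By the law of large numbers, fewer than $\alpha N$ objects lie outside $W\cup Z$. Each atom in $Z$ carries more than $k_0$ objects, which have $\bar d_{k_0}=0$ and are not flagged. Empirical frequencies converge uniformly over Euclidean balls~\cite{VC}, so every object $x$ in $W$ satisfies
\[
 |B(x,a)|\leq K/4<|B(x,2/a)|.
\]
The flagged objects in $W$ therefore have a number of levels that is bounded independently of $N$. By Lemma~\ref{le:levels} there are $o(N)$ of them. Thus $K+|F_1(k_0,K)|\leq2\alpha N+o(N)$. Since $\alpha$ is arbitrary, both $\hat K$ and the size of the output are $o(N)$.

Now let $o$ be one of the added points, $y$ its nearest point in the support, and $s:=\|o-y\|>0$. By compactness there is $s'\in(s,2s]$ such that all points of the support within $s'$ of $o$ lie within $s/4$ of $y$. The ball of radius $s'$ about $o$ has positive probability, so eventually it contains $\N_{\hat K}(o)$. For $k_0\leq k\leq\hat K$, all but at most $j$ members of $\N_k(o)$ lie in the support. Hence
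\[
 \bar d_k(o)\geq(1-j/k)\,s^p,\qquad \bar D_k(o)\leq(s/2)^p+(2j/k)(4s)^p .
\]
As $k_0\to\infty$, the object $o$ is flagged for large $N$. \qed

\paradot{Algorithm complexity}
Sorting all neighbour lists takes $O(N^2)$ distance evaluations and $O(N^2\log N)$ further time. For squared Euclidean distance, $\bar D_k$ is obtained from running sums of the neighbours and of their squared norms. The total is then $O(N^2(d+\log N))$. For a general metric each update of $\bar D_k$ costs $O(k)$, and the total is $O(N^3)$.

\section{Extremal Datasets}\label{sec:examples}

We now test each part of Theorem~\ref{th:main} against an explicit family of datasets. All statements hold for every $1\leq p\leq2$ and every way of breaking ties.

\paradot{Nested clusters: the threshold}
The first family consists of clusters within clusters, with slowly changing diameters.

\begin{theorem}[Optimality of the threshold]\label{th:sharp}
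For each integer $q\geq5$, the threshold $1-4/q$ is not valid in doubling dimension $q$. For each $0<c<1$ there is $d$ such that $c$ is not valid in Euclidean $\SetR^d$. In both cases there are datasets with $\omega\to0$ in which every object is a persistent outlier.
\end{theorem}

Together with Theorem~\ref{th:main}, this places the infimum of the valid thresholds in dimension $q$ between $1-4/q$ and $1-c_0/q$.

\paradot{Proof}
Take $\D=\{0,1\}^n$. For $x\neq y$ let $\rho(x,y):=2^{j/q}$, where $j$ is the largest index at which they differ. This is an ultrametric of doubling dimension at most $q$. The window $[2,2^n-1]$ has $\omega\to0$ as $n\to\infty$.

The $i$th neighbour of any object is at $\rho$-distance between $i^{1/q}$ and $(2i)^{1/q}$. With $s:=p/q$ this gives $\bar d_k\geq k^s/(1+s)$. The ultrametric inequality gives $\bar D_k\leq(2k)^s$. So for all objects and all $k$,
\[
 LDOF_k\;\geq\;\frac{2^{-s}}{1+s}\;>\;1-2s\;\geq\;1-\frac4q .
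\]
Suppose we replace $\rho$ by a metric $\rho'$ with $\rho\leq\rho'\leq\lambda\rho$. The bound on $\bar d_k$ remains true. The new neighbours lie within $\lambda(2k)^{1/q}$ of the object, so their $\rho'$-diameter is at most $\lambda^2(2k)^{1/q}$. The bound on LDOF thus loses at most a factor $\lambda^4$.

It remains to realise such a $\rho'$, with $\lambda$ close to $1$, in a Euclidean space whose dimension does not depend on $n$. We recycle coordinates across scales, as in Assouad's embedding~\cite{Assouad}. Take orthonormal vectors $v(i,b)$ indexed by residues $i$ modulo $\ell$ and words $b\in\{0,1\}^\ell$. Set $x_i:=0$ for $i\notin[1,n]$, and map $x$ to
\[
 f(x):=\sum_{i=-\infty}^{n}2^{i/q}\,v(i,\,x_ix_{i+1}\cdots x_{i+\ell-1})\;\in\;\SetR^{\ell2^\ell}.
\]
Let $j$ be the largest index at which $x$ and $y$ differ. In $f(x)-f(y)$, the terms with $i>j$ cancel. Those with $j-\ell<i\leq j$ involve $2\ell$ distinct basis vectors. Their sum has norm $A\,2^{j/q}$, where $A\geq\sqrt2$ depends only on $q$ and $\ell$. The remaining terms have total norm $O_q(2^{-\ell/q})\,2^{j/q}$. After rescaling, $\lambda\to1$ as $\ell\to\infty$, uniformly in $n$. Given $c<1$, we choose first $q$ and then $\ell$ large. \qed

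\paradot{Geometric progressions: the window}
A bounded window ratio is not enough, however high the threshold.

\begin{theorem}[Necessity of a wide window]
For all $c>0$ and $0<\alpha<1$ there is $C$ such that the following holds. For every $2\leq k_0\leq K$, some dataset on the real line has $\omega\leq C$ and $|F_c(k_0,K)|\geq(1-\alpha)N$.
\end{theorem}

\paradot{Proof}
Take $b\geq3$, $s:=\lceil k_0/b\rceil$ and $n:=\lceil(K/s+1)/\alpha\rceil$. Place $s$ objects at each of $b,b^2,\ldots,b^n$. Then $N>K$ and $\Delta\leq b^n$, so $\omega$ is bounded in terms of $b$ and $\alpha$.

A fraction at least $1-\alpha$ of the objects lie at positions $b^i$ with $(i-1)s\geq K$. Consider such an object and $k_0\leq k\leq K$. Fewer than $k/b$ of its neighbours coincide with it, and all the others lie in $[0,b^{i-1}]$. Hence
\[
 \bar d_k\geq(1-1/b)^{3}\,b^{ip},\qquad \bar D_k\leq(3/b)\,b^{ip}.
\]
For $b$ large in terms of $c$, we get $\bar d_k>c\bar D_k$. \qed

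\paradot{Trees with hubs: the rate}
In the last family, the neighbourhoods of most objects are dominated by hubs of small total weight. Measures of this kind are known from counterexamples to the density theorem in general metric spaces~\cite{Preiss}.

\begin{theorem}[Limit on the rate]\label{th:rate}
For each integer $b\geq30$ there are datasets of doubling dimension at most $30\log_2(b^2+2)$, with $K$ arbitrarily large and $\log\Delta=O(\log K)$, such that $|F_1(2,K)|\geq NK^{-1/b}$.
\end{theorem}

So for large $q$ the flagged fraction can decay only polynomially in $\omega$, and any exponent in Theorem~\ref{th:main} must be at most $2^{-\Omega(q)}$.

\paradot{Proof}
Take a complete $b^2$-ary tree of height $n\geq2$. Put $\ell_0:=0$ and $\ell_j:=(5/4)^j$ for $j\geq1$. Give edges between heights $j$ and $j+1$ the length $\ell_{j+1}-\ell_j$, and use the path metric on the nodes. Let $M_j:=(b^2+b)^j$. Place one object at each leaf, and $bM_{j-1}$ objects at each node of height $j\geq1$. A subtree of height $j$ then holds $M_j$ objects. Take $K:=bM_{n-1}$. Then $\log\Delta=O(n)=O(\log K)$, and the leaves form a fraction $(1+1/b)^{-n}\geq K^{-1/b}$ of the data.

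Let $x$ be a leaf with ancestors $x=v_0,v_1,\ldots,v_n$, and let $2\leq k\leq K$. If $k<b$, all neighbours lie at $v_1$ and $\bar D_k=0<\bar d_k$. Otherwise let $j\geq1$ be the largest index such that $\N_k(x)$ contains all objects at $v_j$. Then $j<n$, $k\geq bM_{j-1}$, and all neighbours are within $\ell_{j+1}$ of $x$. At most $k/b$ of them lie in the subtree of $v_{j-1}$. The others are reached through $v_j$, so they are at least $\ell_j$ from $x$ and within $\ell_j/4$ of $v_j$. Hence
\[
 \bar d_k\geq\Big(1-\frac1b\Big)\ell_j^{\,p}\;>\;\Big(\frac12+\frac2b\cdot\frac{25}4\Big)\ell_j^{\,p}\geq\bar D_k ,
\]
and every leaf is flagged.

To bound the dimension, consider a ball of radius $r$, and let $i\leq n$ be the largest height with $\ell_i\leq r/2$. If $i=n$, one ball of radius $r/2$ covers the tree. Otherwise every node is within $r/2$ of a node of height at least $i$. The nodes of height at least $i$ needed to cover our ball are within $3r$ of one another. The edges on the paths between them are longer than $r/10$, so they are at most $30$ edges apart. There are at most $(b^2+2)^{30}$ of them. \qed

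\section{Conclusion}\label{sec:conclusion}

We have shown that the rule $LDOF>1$, when required throughout a wide enough window, flags only a small fraction of any dataset of bounded doubling dimension. No smaller constant has this property in all dimensions, and the window must be wide compared with the logarithm of the spread. The same analysis gives a detector without parameters that is consistent for every distribution on $\SetR^d$, in the sense of Theorem~\ref{th:cons}.

These are worst-case results. Our constants are far too weak to give useful numerical bounds at practical sample sizes, and we have run no experiments. Theorem~\ref{th:rate} shows that an exponential dependence on the dimension is unavoidable. It remains open where the best exponent lies between $q^{-O(q)}$ and $2^{-\Omega(q)}$, what the best threshold is in a given Euclidean space, and whether an analogous theorem holds for LOF.

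\end{document}
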